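# A Short Proof of the Calculus of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove the three inference rules of Pearl's calculus of actions (the do-calculus) directly from the definitions, by one argument common to all three. The values that appear to the right of the conditioning bar are substituted into the structural equations, whether they were imposed or observed. The graphical premise of a rule then divides the disturbances into two independent groups. One group cancels, and what remains is the same on both sides of the rule. The proof uses no intervention nodes, no moral graphs and no prior result on $d$-separation, whose soundness is obtained as a special case.

## 1 INTRODUCTION

Observing that a variable has a certain value and forcing it to have that value generally lead to different predictions. Theorem 3.1 of [Pearl 1994] gives three graphical conditions under which an observation may be ignored, an action may be exchanged for an observation, or an action may be ignored. The rules are brief, but their usual proofs rest on a good deal of earlier theory.

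The original argument, sketched in [Pearl 1994] and completed in [Pearl 1995], adds a node to the graph for each intervention. It translates the premises of Rules 2 and 3 into separation statements about the new nodes, and then invokes the theorem that $d$-separation implies conditional independence. That theorem is essentially Rule 1. It needs a proof of its own, usually through the graphoid axioms [Verma & Pearl 1988] or through moral graphs [Lauritzen et al. 1990].

Malinsky et al. [2019] give a concise derivation using potential outcomes. They start from the global Markov property of single-world intervention graphs [Richardson & Robins 2013], which again contains Rule 1. They translate each premise into those graphs, and obtain Rule 3 from a chain of equalities passing through a third, intermediate intervention.

Closest to our argument is the work of Heymann et al. [2021]. They derive a single rule from *topological separation*, a division of the conditioning set into two parts with disjoint ancestries. Their theory is more general than ours, since it admits cycles, but it reaches Pearl's statement indirectly. It requires intervention variables, an equivalence with $d$-separation developed in two companion papers (see [De Lara et al. 2021]), and a reduction of the three rules due to Tikka et al. [2019].

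This paper shows that a division of this kind can be read directly from the premise of each rule, and that it serves both sides of the rule at once. Neither a Markov theorem nor a translation into another formalism is then needed. Section 2 reviews the model and proves a substitution lemma. Section 3.2 contains the rest of the proof, and Section 3.5 extends it to continuous variables.

## 2 CAUSAL THEORIES AND SUBSTITUTION: A REVIEW

A causal theory on a finite directed acyclic graph $G$ assigns to each node $V$ an equation

$$V=f_V(\mathbf{pa}_V,\epsilon_V), \tag{1}$$

where $\mathbf{pa}_V$ lists the parents of $V$. The disturbances $\epsilon_V$ are mutually independent and otherwise arbitrary, and we write $\Pr$ for their joint distribution. Hidden variables are nodes like any others. As in the formulas of [Pearl 1994], the variables are discrete (until Section 3.5).

The action $do(A=a)$ replaces the equations of the nodes in $A$ by the constants $a$. For disjoint sets $Y,A,B$, the expression $P(y|\hat a,b)$ denotes the probability of $Y=y$ given $B=b$ in the modified system. It is defined when $B=b$ has positive probability there.

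Given such an expression, put $C=A\cup B$ and call $(a,b)$ the *stated values* of $C$. Define a starred copy of every node, parents before children, by

$$V^*=f_V(\mathbf{pa}^*_V,\epsilon_V), \tag{2}$$

where in $\mathbf{pa}^*_V$ a parent in $C$ is replaced by its stated value, and any other parent $U$ by $U^*$. This construction does not distinguish actions from observations. Let $G_{\underline C}$ be $G$ without the arrows leaving $C$. By (2), *$V^*$ depends only on the disturbances of the ancestors of $V$ in $G_{\underline C}$*. Here and below, a node counts among its own ancestors.

**Lemma 2.1** $\quad P(y|\hat a,b)=\Pr(Y^*=y\mid B^*=b).$

**Proof.** Fix the disturbances. Evaluate the modified system and the starred system side by side, parents before children. As long as the nodes of $B$ already evaluated have taken their stated values, the two systems supply the same arguments to each $f_V$ with $V\notin A$, and obtain the same result. Hence either there is a first node of $B$ at which both miss the stated value, or else $B=B^*=b$ and $Y=Y^*$. So $\{B=b\}$ and $\{B^*=b\}$ are the same event, and $Y=Y^*$ on it. ∎

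The lemma is the familiar consistency property of potential outcomes. Eq. (2) is the node splitting of Richardson & Robins [2013], applied to the observed nodes as well as the manipulated ones. Deleting the arrows that leave observed nodes is also standard in inference algorithms [Darwiche 2009].

## 3 SOUNDNESS OF THE CALCULUS

### 3.1 PRELIMINARY NOTATION

An overlined subscript deletes the arrows entering a set, and an underlined subscript deletes those leaving it. A *path* is a sequence of one or more distinct nodes, each adjacent to the next. An inner node of a path is a *collider* if both of its arrows on the path point to it. A path is *open* given $S$ if every collider is an ancestor of a node in $S$ and no other inner node is in $S$. The $d$-separation statement $(Y\perp\!\!\!\perp Z|S)_G$ means that no path of $G$ from $Y$ to $Z$ is open given $S$.

### 3.2 THE INFERENCE RULES AND THEIR PROOF

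**Theorem 3.1** [Pearl 1994] *Let $X,Y,Z,W$ be disjoint sets of nodes in a causal theory with graph $G$. The following rules hold whenever both sides are defined.*

**Rule 1**
$$P(y|\hat x,z,w)=P(y|\hat x,w)\quad\text{if}\quad (Y\perp\!\!\!\perp Z|X,W)_{G_{\overline X}}$$

**Rule 2**
$$P(y|\hat x,\hat z,w)=P(y|\hat x,z,w)\quad\text{if}\quad (Y\perp\!\!\!\perp Z|X,W)_{G_{\overline X\underline Z}}$$

**Rule 3**
$$P(y|\hat x,\hat z,w)=P(y|\hat x,w)\quad\text{if}\quad (Y\perp\!\!\!\perp Z|X,W)_{G_{\overline X\,\overline{Z(W)}}}$$

*Here $Z(W)$ consists of the members of $Z$ with no directed path to $W$ in $G_{\overline X}$.*

**Proof.** Fix a rule and assume its premise.

**Step 1, divide the nodes.** Let $H$ be the graph in the premise, with the arrows leaving $X\cup W$ also deleted. Call a path of $H$ *good* if it starts in $Y$ and all its colliders are ancestors of $W$ in $H$. Let $R$ be the set of nodes at which good paths end.

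An inner node that is not a collider has an outgoing arrow, so it is not in $X\cup W$. Good paths are therefore open given $X\cup W$ in the graph of the premise, and we have

$$Y\subseteq R,\qquad Z\cap R=\emptyset. \tag{3}$$

Moreover, for every arrow $U\to V$ of $H$:

(i) if $U\in R$, then $V\in R$;

(ii) if $V\in R$ and $V$ is an ancestor of $W$ in $H$, then $U\in R$.

Indeed, take a good path to the node known to be in $R$. If it passes through the other node, stop there. Otherwise append the other node. This creates no collider in (i), and at most the permitted collider $V$ in (ii).

**Step 2, trace the ancestors.** Write either side of the rule as $P(y|\hat a,b)$, so that $W\subseteq B\subseteq W\cup Z$, and let $C=A\cup B$. We claim:

> *If $\pi$ is a directed path of $G_{\underline C}$ from a node $U$ to a node $V\in Y\cup B$, then $U\in R$ if and only if $V\in R$.*

We first check that $\pi$ lies in $H$. No arrow of $\pi$ leaves $C$, which contains $X\cup W$ and, in Rule 2, also $Z$. No arrow of $\pi$ enters $X$, since $\pi$ can neither leave $X$ nor end there. This settles Rules 1 and 2. In Rule 3, where $B=W$, suppose that $\pi$ meets $Z(W)$. From its last node in $Z(W)$ onward, $\pi$ lies in $H$. This final segment cannot end in $W$, by the definition of $Z(W)$. Nor can it end in $Y$, since its reverse would be a good path ending in $Z$. So $\pi$ avoids $Z(W)$ and lies in $H$.

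Now if $U\in R$, then (i) gives $V\in R$. Conversely, if $V\in R$, then $V\notin Z$ by (3). So either $V\in Y$ and the reverse of $\pi$ is good, or $V\in W$ and (ii) applies backward along $\pi$. In both cases $U\in R$.

**Step 3, cancel.** Let $T=W\cap R$, with stated value $t$. By (3), $T=B\cap R$. By Step 2, $Y^*$ and $T^*$ depend only on disturbances of nodes in $R$, while $(B\setminus R)^*$ depends only on disturbances of nodes outside $R$. The two groups are independent, so the condition on $(B\setminus R)^*$ cancels from Lemma 2.1:

$$P(y|\hat a,b)=\Pr(Y^*=y\mid T^*=t). \tag{4}$$

It remains to see that $Y^*$ and $T^*$ are the same for the two sides of the rule. In Rule 2 both sides substitute $x,z,w$, so their starred systems coincide. In Rules 1 and 3 the right side substitutes $x,w$, and the left side also substitutes $z$. By Step 2 applied to the right side, all ancestors of $Y\cup T$ in $G_{\underline{X\cup W}}$ lie in $R$, hence outside $Z$. Thus no member of $Z$ is ever used as an argument in computing $Y^*$ and $T^*$, and substituting $z$ does not change them. ∎

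### 3.3 EXAMPLE

Consider the graph with arrows $U\to W\to Z\to Y$ and $U\to Y$, where $U$ is hidden. This is the smoking example of [Pearl 1994], with the smoking variable renamed $W$. The central step in its analysis is the instance $P(y|\hat z,w)=P(y|z,w)$ of Rule 2.

Here $H$ retains only the arrows $W\leftarrow U\to Y$, so $R=\{Y,U,W\}$. Both sides have the starred system

$$U^*=f_U(\epsilon_U),\quad W^*=f_W(U^*,\epsilon_W),\quad Z^*=f_Z(w,\epsilon_Z),\quad Y^*=f_Y(z,U^*,\epsilon_Y).$$

The left side is $\Pr(Y^*=y\mid W^*=w)$. The right side adds the condition $f_Z(w,\epsilon_Z)=z$. Since $\epsilon_Z$ occurs in neither $Y^*$ nor $W^*$, this condition cancels.

### 3.4 DISCUSSION

Lemma 2.1 and the three steps form the entire proof. The only probabilistic fact used is that an independent condition may be dropped. In particular, the soundness of $d$-separation, which is Rule 1 with $X=\emptyset$, has been proved along the way. Deterministic mechanisms and zero probabilities need no special care, since we divide only by the probabilities of the two conditioning events.

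Two choices keep the argument short. The first is to substitute the observed values before examining the graph. Conditional independence then becomes plain independence, and only the colliders of a path need to be watched. The second is to define $R$ by the very paths that the premise forbids from reaching $Z$. Then (3) is immediate, and paths need only be cut short, reversed, or extended by one node. The rerouting of paths that connects $d$-separation with moral graphs never arises, and Rule 3 needs no intermediate intervention.

Eq. (4) also shows that the common value of the two sides is determined by the mechanisms in $R$ alone. Reachability sets of this kind are used to find the parameters relevant to a query in [Geiger et al. 1990, Shachter 1998]. The view of conditional independence as dependence on disjoint sets of independent sources is developed in general form in [Garrabrant 2021, Mayer 2024].

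### 3.5 CONTINUOUS VARIABLES

For continuous variables, conditional distributions are determined only up to null sets. The rules then assert that their two sides have a common version. This form of the calculus is known, with a proof through intervention nodes and a Markov property for kernels [Forré 2021; Chen 2026, Theorem 3.7]. We show that it also follows from the division made above.

We use one standard fact, the disintegration of kernels [Kallenberg 2017, Theorem 1.25]. If $\rho(dt,du|s)$ is a probability kernel into a product of two standard Borel spaces, with first marginal $\rho_1$, then $\rho(dt,du|s)=\rho_1(dt|s)K(du|s,t)$ for some probability kernel $K$.

**Theorem 3.2** *Let the variables and disturbances take values in standard Borel spaces, and let the $f_V$ be measurable. Assume the premise of a rule. Put $D=X\cup W$ for Rules 1 and 3, and $D=X\cup Z\cup W$ for Rule 2. Then there is one probability kernel $Q(\cdot|d)$ that, for either side $P(y|\hat a,b)$ of the rule and for every $a$, is a version of the distribution of $Y$ given $B$ under $do(A=a)$.*

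**Proof.** Let $\alpha$ collect the disturbances of $R$, and $\beta$ the others. Order the nodes with parents before children. List $T$ in this order as $T_1,\dots,T_m$, and let $D_j$ consist of the members of $D$ that precede $T_j$.

Each starred variable is a measurable function of the disturbances and of the stated values of earlier nodes. By the proof of Lemma 2.1, taking $b$ to be the realized value of $B$ under $do(A=a)$ makes $Y^*=Y$ and $B^*=B$. Steps 2 and 3 therefore give

$$T_j=g_j(D_j,\alpha),\qquad Y=g(D,\alpha),$$

with the same measurable functions $g_j,g$ for both sides of the rule. They also show that each member of $B\setminus R$ is a function of $a$, $\beta$ and earlier members of $B$. Put $\mathcal F_j=\sigma(\beta,T_1,\dots,T_j)$. It follows that $D_j$ is $\mathcal F_{j-1}$-measurable, and that $B$ and $D$ are $\mathcal F_m$-measurable.

Let $K_0$ be the law of $\alpha$. Recursively, draw $\alpha$ from $K_{j-1}$, whose arguments are among the coordinates of $d_j$, and disintegrate the law of $(g_j(d_j,\alpha),\alpha)$ to obtain $K_j(d\alpha|d_j,t_j)$. This construction does not depend on the side of the rule.

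On either side, $K_j(\cdot|D_j,T_j)$ is the law of $\alpha$ given $\mathcal F_j$. For $j=0$ this says that $\alpha$ is independent of $\beta$. For the inductive step, condition on $\mathcal F_{j-1}$. Then $D_j$ is fixed and $(T_j,\alpha)$ has the law just disintegrated, so conditioning further on $T_j$ gives $K_j$.

Let $Q(\cdot|d)$ be the image of $K_m$ under $g(d,\cdot)$. Then $Q(\cdot|D)$ is the law of $Y$ given $\mathcal F_m$. It is a function of $a$ and $B$, and $B$ is $\mathcal F_m$-measurable, so it is also the law of $Y$ given $B$. ∎

The induction follows a familiar fact of communication complexity: two parties with independent inputs, here $\alpha$ and $\beta$, still have independent inputs given the messages they have exchanged [Kushilevitz & Nisan 1997].

## 4 CONCLUSIONS

An action substitutes a value into the equations. An observation makes the same substitution and also imposes a condition on the disturbances. Each premise of the calculus yields a set of mechanisms that determines the answer to the query and is unaffected by the change the rule makes. The three rules are thus instances of the single cancellation in Eq. (4), and they can be proved before any theory of graphical independence has been developed.
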